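# Weak Rigidity Needs $n$ Constraints, and $n+1$ Can Suffice in General Position in 3-dimensional Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how few distance and subtended-angle constraints can determine a formation of $n$ agents. A generic formation in $\mathbb{R}^3$ needs $3n-6$. Without any genericity assumption, we prove that a weakly rigid framework on $n\ge3$ distinct points of $\mathbb{R}^d$, $d\ge 2$, has at least $n$ constraints. This extends a planar theorem of Borisov, Dickinson and Hastings to all dimensions. Also, for every $n\ge10$, we construct a non-generic globally weakly rigid framework in $\mathbb{R}^3$ with three distances and $n-2$ angles. Its points are the vertices of a convex polyhedron, and no four are coplanar. Finally, for $n\ge12$, we attain exactly $n$ constraints by exempting two points from these conditions on position.

## I. INTRODUCTION

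Every constraint that specifies a formation has to be sensed and controlled, so it is useful to know how few constraints can fix a shape. *Weak rigidity* describes when distances and subtended angles together do so. It was introduced in the plane by Park, Kim and Ahn [2]. Kwon, Trinh, Oh, Zhao and Ahn [1] gave a rank test and a modified Henneberg construction for it. They also defined weak rigidity and global weak rigidity in $\mathbb{R}^3$, where their sufficient condition for weak rigidity asks for rank $3n-6$. The theory is developed further in [3], and related planar theories appear in [4], [5]. A rank condition is necessary at generic configurations [3], but it gives no lower bound at the others.

Special configurations can indeed be determined by fewer constraints, as the theory of tensegrities shows [7]. The closest earlier work is that of Borisov, Dickinson and Hastings [6]. They proved that $n$ distinct points in the plane need at least $n$ distance and angle measurements, and that some $n$-gons need only $n$. They proposed extending these results to three dimensions, and noted a lower estimate of $2n$ when only distances are used and no four points are coplanar. Alfakih [8] proved that every 4-connected graph has a universally rigid realization in $\mathbb{R}^3$ with no four points coplanar, so $2n$ distances can suffice. To our knowledge, the corresponding question for distances and angles has remained open. In the plane, logarithms of distances and signed angles are real and imaginary parts of holomorphic functions, but this structure is absent in $\mathbb{R}^3$.

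This paper has three contributions. First, we prove the lower bound $n$ in every dimension $d\ge2$, already for local weak rigidity. Second, we introduce two extensions that add a vertex with only one angle, whereas the 0-extension of [1] uses two angles even in the plane. Finally, we use them to build globally weakly rigid frameworks in $\mathbb{R}^3$ with $n+1$ constraints and no four points coplanar ($n\ge10$), and with $n$ constraints when two points are exempted ($n\ge12$). Thus, for $n\ge 10$, the fewest constraints possible with no four points coplanar is $n$ or $n+1$. We do not decide between these two values.

Section II recalls the definitions, and Section III proves the lower bound. Section IV presents the two extensions, which are applied in Section V. Section VI concludes.

*Preliminaries and Notations*: A graph $\mathcal G=(\mathcal V,\mathcal E,\mathcal A)$ has $n\ge3$ vertices, a set $\mathcal E$ of edges, and a set $\mathcal A$ of triples $(k,i,j)$ of distinct vertices. Its number of *constraints* is $N=|\mathcal E|+|\mathcal A|$. A framework $(\mathcal G,p)$ places the vertices at distinct points $p_1,\dots,p_n\in\mathbb{R}^d$, where $d\ge2$. An edge $(i,j)$ constrains $\|p_i-p_j\|$. A triple $(k,i,j)$ constrains the angle $\theta^k_{ij}\in[0,\pi]$ between $p_i-p_k$ and $p_j-p_k$; the arms of this angle need not be edges. An angle is *flat* if it equals $0$ or $\pi$. Points of $\mathbb{R}^3$ are in *general position* if no four are coplanar, and in *convex position* if each is a vertex of their convex hull.

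## II. BACKGROUND ON WEAK RIGIDITY

We use the notions of [1]–[3].

**Definition II.1.** A configuration $q$ is *strongly equivalent* to $p$ if every constrained distance and angle is defined at $q$ and has the same value as at $p$.

**Definition II.2.** The framework $(\mathcal G,p)$ is *weakly rigid* if every strongly equivalent configuration sufficiently close to $p$ is congruent to $p$. It is *globally weakly rigid* if every strongly equivalent configuration in $\mathbb{R}^d$ is congruent to $p$. It is *minimally weakly rigid* if it is weakly rigid and loses this property when any constraint is deleted.

Congruences include reflections.

## III. LOWER BOUND ON THE NUMBER OF CONSTRAINTS

A single real equation can remove arbitrarily many degrees of freedom, so counting equations proves nothing. We show instead that $d$ linear conditions control a distance or an angle to second order, and then apply a maximum principle. The argument is in the spirit of the Hessian index bound of Andreotti and Frankel [9].

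Let $W$ be the space of configurations with centroid $0$, so that $\dim W=d(n-1)$, and assume $p\in W$. For a constraint $\kappa$, let $f_\kappa(q)$ be its value at $q$ minus its value at $p$. Define the residual
$$r(q)=\Big(\sum_\kappa f_\kappa(q)^2\Big)^{1/2}.$$
Let $\mathcal O\subset W$ be the compact set of configurations congruent to $p$, and let $\ell=\frac12\min_{i\ne j}\|p_i-p_j\|$. We work in
$$U=\{q\in W:\operatorname{dist}(q,\mathcal O)\le\delta\}.$$
We take $\delta>0$ so small that, for every $q\in U$, all mutual distances are at least $\ell$, and any constrained angle that is flat at $q$ has the same value at $p$.

### A. Variations of the Residual

**Lemma III.1.** Suppose that $N\le n-1$, $q\in U$ and $r(q)>0$. Then there are $u\in W\setminus\{0\}$ and $\lambda,s\in\mathbb{R}$, with $|s|\le2\|u\|/\ell$, such that
$$r(q+tu)=r(q)\,(1+\lambda t-\lambda st^2)+O(t^3).\tag{1}$$

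*Proof.* For each constraint $\kappa$, we give $d$ homogeneous linear equations in $(u,\lambda)\in W\times\mathbb{R}$ which imply
$$f_\kappa(q+tu)^2=f_\kappa(q)^2\big[(1+\lambda t)^2-2\lambda s_\kappa t^2\big]+O(t^3)\tag{2}$$
for some $s_\kappa$ with $|s_\kappa|\le2\|u\|/\ell$. Write $y=\lambda f_\kappa(q)$.

For an edge $(i,j)$, impose
$$u_i-u_j=y\,\frac{q_i-q_j}{\|q_i-q_j\|}.$$
Then (2) holds with $s_\kappa=0$.

For an angle $(k,i,j)$, let $e_1,e_2$ be the unit vectors along $q_i-q_k$ and $q_j-q_k$, and put
$$v_1=\frac{u_i-u_k}{\|q_i-q_k\|},\qquad v_2=\frac{u_j-u_k}{\|q_j-q_k\|}.$$
The value $\theta(t)$ of the angle at $q+tu$ is the angle between $e_1+tv_1$ and $e_2+tv_2$. Let $\theta=\theta(0)$. Choose a plane $\Pi$ through $0$ containing $e_1,e_2$, and identify it with $\mathbb{C}$ so that $e_1=1$ and $e_2=e^{\mathrm i\theta}$. Choose $\phi$ with $\sin2\phi=\cos\theta$. We require that
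$$v_1=s_1e_1+(\cos\phi)\,w,\qquad v_2=(s_2+\mathrm iy)e_2+(\sin\phi)\,w$$
for some $s_1,s_2\in\mathbb{R}$ and $w\in\Pi^\perp$. These triples $(v_1,v_2,\lambda)$ form a subspace of dimension $d+1$ in $\mathbb{R}^{2d+1}$, so the requirement amounts to $d$ linear equations.

The projections of the two arms onto $\Pi$ make the signed angle
$$\theta_0(t)=\theta+\arg(1+ts_2+\mathrm ity)=\theta+ty-t^2s_2y+O(t^3).$$
Including the components along $w$ gives
$$\cos\theta(t)=\cos\theta_0(t)+\tfrac12t^2\|w\|^2(\sin2\phi-\cos\theta)+O(t^3),$$
and the middle term vanishes by the choice of $\phi$.

If $0<\theta<\pi$, then $\theta(t)=\theta_0(t)+O(t^3)$. Hence (2) holds with $s_\kappa=s_2$, and $|s_2|\le\|v_2\|\le2\|u\|/\ell$. If $\theta$ is flat, then $f_\kappa(q)=y=0$ and $\cos\theta(t)=\pm1+O(t^3)$. Hence $f_\kappa(q+tu)^2=O(t^3)$, and (2) holds with $s_\kappa=0$.

We have imposed $dN\le d(n-1)$ equations on $d(n-1)+1$ unknowns, so there is a solution $(u,\lambda)\ne0$. Summing (2) and taking the square root gives (1), where $s$ is the average of the $s_\kappa$ with weights $f_\kappa(q)^2/r(q)^2$. Finally, $u\neq0$, since $u=0$ in (1) would force $\lambda=0$. ∎

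**Lemma III.2.** Suppose that $(\mathcal G,p)$ is weakly rigid and $N\le n-1$. Then there is $v\in W$ such that $r(p+tv)=O(t^2)$ and $(p_i-p_j)\cdot(v_i-v_j)\ne0$ for some $i,j$.

*Proof.* First, $p$ is not collinear. Otherwise, sliding a connected component of $(\mathcal V,\mathcal E)$ slightly along the line preserves all constraints, so this graph must be connected. Then it is a tree and $\mathcal A=\emptyset$. Rotating a leaf about its neighbor contradicts weak rigidity.

Let $h$ be the number of constraints that are not flat angles at $p$. We have $\mathcal E\ne\emptyset$, since otherwise $p$ could be scaled. If $h=1$, a slight affine stretch orthogonal to the only edge preserves all constraints, and it is not a congruence because $p$ is not collinear. Thus $h\ge2$.

Choose a plane $\Pi$ through $0$ onto which $p$ has a non-collinear orthogonal projection, and consider $v\in\Pi^n$. For each of the $h$ constraints above, $f_\kappa$ is smooth at $p$, and we impose $df_\kappa(v)=0$. For each flat angle $(k,i,j)$, write $p_j-p_k=\tau(p_i-p_k)$ and impose the two equations $v_j-v_k=\tau(v_i-v_k)$. These keep the angle unchanged for small $t$.

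The solutions satisfy $r(p+tv)=O(t^2)$ and form a space of dimension at least
$$2n-h-2(N-h)\ge4.$$
The vectors $v\in\Pi^n$ with $(p_i-p_j)\cdot(v_i-v_j)=0$ for all $i,j$ are the infinitesimal motions of a complete graph on a non-collinear planar configuration. They form a space of dimension $3$. Take a solution outside this space and subtract its centroid. ∎

### B. The Lower Bound

**Theorem III.1.** Every weakly rigid framework on $n\ge3$ distinct points of $\mathbb{R}^d$, $d\ge2$, satisfies $|\mathcal E|+|\mathcal A|\ge n$.

*Proof.* Suppose that $N\le n-1$, and take $v,i,j$ from Lemma III.2. At least one of the quadratic forms $\|q\|^2$ and $\|q\|^2+\|q_i-q_j\|^2$ has nonzero derivative at $p$ along $v$. Call it $\psi$, and choose the sign of $v$ so that this derivative is positive. The form $\psi$ is constant on $\mathcal O$, and $\psi(u)\ge\|u\|^2$ for all $u$.

Put $C=3/\ell^2$. Decrease $\delta$ so that $C(\psi-\psi(p))\le\frac12$ on $U$, and so that $r$ vanishes in $U$ only on $\mathcal O$. The latter is possible by weak rigidity. By compactness, there is $K>0$ such that $e^{-Kr}\le\frac12$ on the boundary of $U$. Define
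$$\Phi(q)=e^{-Kr(q)}+C\big(\psi(q)-\psi(p)\big).$$
Then $\Phi=1$ on $\mathcal O$ and $\Phi\le1$ on the boundary of $U$. Since $r(p+tv)=O(t^2)$, we have $\Phi(p+tv)>1$ for small $t>0$. Therefore the maximum of $\Phi$ over $U$ is attained at an interior point $q$ with $r(q)>0$.

Apply Lemma III.1 at $q$, and put $x=K\lambda r(q)$. By (1), the coefficient of $t^2$ in $\Phi(q+tu)$ is
$$e^{-Kr(q)}\Big(\frac{x^2}{2}+xs\Big)+C\psi(u)\ \ge\ -\frac{s^2}{2}+C\|u\|^2\ \ge\ \frac{\|u\|^2}{\ell^2}>0.$$
Thus $\Phi(q+tu)+\Phi(q-tu)>2\Phi(q)$ for small $t\ne0$, contradicting maximality. ∎

**Corollary III.1.** If angle constraints alone determine $n\ge3$ distinct points of $\mathbb{R}^d$, $d\ge2$, locally up to similarity, then $|\mathcal A|\ge n-1$.

*Proof.* Adding one edge gives a weakly rigid framework. ∎

Theorem III.1 is sharp for all $n$ and $d$: place the points in order on a line, and constrain the consecutive distances and the distance between the two ends. This example is highly degenerate. We now show that, in $\mathbb{R}^3$, general position costs at most one more constraint once $n\ge10$.

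## IV. EXTENSIONS WITH ONE ANGLE

From now on $d=3$. We identify each vertex with its position $x=(x_1,x_2,x_3)$, and write $x'$ for its position in another configuration. For $x\ne0$, put
$$x^*=x/\|x\|^2,\qquad H_x=\{z:x^*\cdot z=1\}.$$
Thus $H_x$ is the plane through $x$ perpendicular to $x$.

Fix $0\le\eta<1$ and two *anchors*
$$a=(1,0,0),\qquad b=(-\eta,0,0).$$
The line through them is the *axis*. In the final frameworks $\eta>0$, and the origin is not a vertex.

Our extensions do not preserve rigidity. They preserve the inequality $\|x'\|\le\|x\|$, in such a way that equality at a new vertex forces equality at the vertices on which it was built.

### A. Seed Extension and Tangent Extension

Let $B=\{c:c_1=(1-\eta)/2\}$ be the perpendicular bisector plane of $ab$. For $c\in B$, define
$$\sigma(c)=\Big(1+\frac{\|c-a\|}{\|c\|}\Big)c.$$
If $c$ is off the axis, this is the point farthest from the origin on the circle through $a,b$ with center $c$.

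**Definition IV.1 (Seed extension).** A *seed extension* adds a vertex $s=\sigma(c)$, with $c\in B$ off the axis, together with the angle $\angle asb$. We call $s$ a *seed*.

**Lemma IV.1.** If $s$ is a seed and $\angle as'b=\angle asb$, then $\|s'\|\le\|s\|$. If equality holds, then $s'_1=s_1$.

*Proof.* By the law of sines, the circle through $a,b,s'$ has radius $R=\|c-a\|$. Its center $c'$ lies in $B$, so $\|c'\|^2=R^2-\eta=\|c\|^2$. Hence $\|s'\|\le\|c'\|+R=\|s\|$. Equality forces $s'=(1+R/\|c\|)c'$, whose first coordinate is $s_1$. ∎

For linearly independent $x,y$, let $x\vee y$ be the unique point of $\operatorname{span}(x,y)\cap H_x\cap H_y$. With $\Delta=\|x\|^2\|y\|^2-(x\cdot y)^2$, it is
$$x\vee y=\alpha x+\beta y,\qquad \alpha=\frac{\|y\|^2(\|x\|^2-x\cdot y)}{\Delta},\quad\beta=\frac{\|x\|^2(\|y\|^2-x\cdot y)}{\Delta}.\tag{3}$$
Geometrically, $x\vee y$ is diametrically opposite to $0$ on the circle through $0,x,y$. We call the pair $x,y$ *admissible* if $\alpha,\beta>0$, that is, if $x\cdot y<\min(\|x\|^2,\|y\|^2)$.

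**Definition IV.2 (Tangent extension).** A *tangent extension* on an admissible pair of vertices $x,y$ adds the vertex $z=x\vee y$ together with the angle $\angle xzy$. We call $z$ a *child* of $x$ and of $y$.

The next lemma is the tangent-line argument behind the determination of a square by four measurements in [6], stated so that it can be iterated.

**Lemma IV.2.** Let $x,y$ be admissible and $z=x\vee y$. Suppose that $\|x'\|\le\|x\|$, $\|y'\|\le\|y\|$ and $\angle x'z'y'=\angle xzy$. Then $\|z'\|\le\|z\|$. If equality holds, an orthogonal map takes $(x,y,z)$ to $(x',y',z')$.

*Proof.* The triangles $0xz$ and $0yz$ have right angles at $x$ and $y$, and they lie in one plane on opposite sides of the line $0z$. Hence $\|z\|>\|x\|,\|y\|$, and
$$\theta:=\angle xzy=\arcsin\frac{\|x\|}{\|z\|}+\arcsin\frac{\|y\|}{\|z\|}<\pi.$$
If $\|z'\|\ge\|z\|$, then
$$\theta\le\angle x'z'0+\angle0z'y'\le\arcsin\frac{\|x\|}{\|z'\|}+\arcsin\frac{\|y\|}{\|z'\|}\le\theta.$$
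So all three inequalities are equalities. The last gives $\|z'\|=\|z\|$. The middle one makes $x'$ and $y'$ points of tangency from $z'$ to the spheres of radii $\|x\|$ and $\|y\|$ about $0$. The first puts $x'$ and $y'$ in one plane with the line $0z'$, on opposite sides of it. ∎

### B. Preservation of General Position

For $s=\sigma(c)$, the relations $\|s\|=R+\|c\|$ and $R^2-\|c\|^2=\eta$ give
$$s_1=\frac{(1-\eta)\|s\|^2}{\|s\|^2-\eta}.$$
Equivalently, $g(s^*)=0$, where
$$g(u)=(u\cdot u)(\eta u_1+1-\eta)-u_1.$$

**Lemma IV.3.** Let $0<\eta<1$, and let $X$ be a finite set of at least four nonzero points in general position. Suppose that distinct points $x,y\in X$ satisfy the following conditions:

1. Neither of the lines $\mathbb{R}x$, $\mathbb{R}y$ contains a second point of $X$.
2. Neither of the planes $H_x$, $H_y$ contains three points of $X$.
3. $g(x^*)\ne0$.

Then, for a dense set of $c\in B$, the points $s=\sigma(c)$, $w=x\vee s$ and $z=w\vee y$ are defined and are in general position together with $X$. If $z$ is omitted, no assumption on $y$ is needed.

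*Proof.* We prove the statement with $z$. For the other statement, delete all mention of $y$ and $z$.

*Step 1: the points $w$ and $z$.* Regard $w$ as a free point of $H_x$, and put $z=w\vee y$ and $\Lambda=\operatorname{span}(x,w)$. We claim that, for $w$ outside a proper algebraic subset of $H_x$, the set $Y=X\cup\{w,z\}$ is in general position and $Y\cap\Lambda=\{x,w\}$.

By conditions 1 and 2, we may require $w$ to avoid $H_y$, the planes through three points of $X$, and the planes $\operatorname{span}(x,v)$ with $v\in X\setminus\{x\}$. Then $X\cap\Lambda=\{x\}$, and $z\notin\Lambda$ by (3). It remains to treat the quadruples containing $z$. Their coplanarity determinants are rational in $w$, so it suffices to find one $w$ at which they are nonzero.

By conditions 1 and 2, all but finitely many planes $\Gamma$ through $0$ and $y$ have these properties:

- $X\cap\Gamma=\{y\}$.
- $\Gamma\cap H_x$ is a line not contained in $H_y$.
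- The line $\Gamma\cap H_y$ lies in no plane through three points of $X$.

Fix such a $\Gamma$ and let $w$ run along $\Gamma\cap H_x$. With finitely many exceptions, $z$ is defined and differs from $w$, and the line $wz$ is $L_w=\Gamma\cap H_w$.

A fixed point of $\Gamma$, finite or at infinity, lies on $L_w$ for at most two values of $w$. Indeed, for a finite point $v$ the condition is $\|w\|^2=v\cdot w$. For a direction $v$ it is $v\cdot w=0$, and $w$ runs along a line that misses $0$.

A line through two points of $X$ meets $\Gamma$ in exactly one projective point, so it is coplanar with $w,z$ for only finitely many $w$. A plane through three points of $X$ meets $\Gamma\cap H_y$ in at most one point, so it contains $z$ for only finitely many $w$. This proves the claim.

*Step 2: the seed.* Extend the dot product bilinearly to $\mathbb{C}^3$. In the variables $u_1$, $\xi=u_2+\mathrm iu_3$ and $\zeta=u_2-\mathrm iu_3$, we have
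$$g=(\eta u_1+1-\eta)\,\zeta\,\xi+\big[u_1^2(\eta u_1+1-\eta)-u_1\big].$$
This is linear in $\xi$ with coprime coefficients. Hence $g$ is irreducible, and $S=\{g=0\}\subset\mathbb{C}^3$ is an irreducible cubic surface. Through $s=u/(u\cdot u)$ and (3), every coplanarity determinant in the lemma becomes a rational function of $u\in S$. We show that none vanishes identically.

As $w$ varies in $H_x\setminus\{x\}$, the line $\{u\in\Lambda:u\cdot w=1\}$ varies over an open set of real lines through $x^*$. Since $x^*\notin S$, a general line through $x^*$ meets $S$ in three distinct complex points. It also misses the curve $S\cap\{u\cdot u=0\}$. Choose a real $w$ for which these properties and the claim of Step 1 hold.

The three intersection points give three distinct points $s=u/(u\cdot u)$ in the complexification of $\Lambda$. They lie on the smooth conic $s\cdot s=s\cdot w$, so they are not collinear. None is parallel to $x$, and each satisfies $x\vee s=w$. Thus all three give the same set $Y$.

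By Step 1, the determinants not involving $s$ are nonzero at these points. Any three points of $Y$ span a plane different from $\Lambda$, which must miss one of the three points $s$. So each determinant involving $s$ is nonzero somewhere on $S$.

The exceptional $u$ therefore lie in a proper algebraic subset of $S$, whose real points form a set of dimension at most one. Since $c\mapsto\sigma(c)^*$ embeds the plane $B$ in $S$, the remaining values of $c$ are dense. ∎

## V. GLOBAL WEAK RIGIDITY IN THE THREE-DIMENSIONAL SPACE

### A. The Construction

Each seed will have a type, $+$ or $-$. Vertices added by tangent extensions are called *tips*.

Start with five vertices: $a$, $b$, one seed of each type, and the child of these two seeds. A *round* of a given type and of length $j\ge1$ consists of the following steps, in which $x$ always denotes the latest tip.

- Repeat $j$ times: add a new seed $s$ of the given type, and then the tip $x\vee s$.
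- Close the round by adding the tip $x\vee y$, where $y$ is the latest seed of the opposite type.

A round adds $2j+1$ vertices. For even $n\ge10$, perform one round of type $+$ and length $(n-6)/2$. For odd $n\ge11$, perform a round of type $+$ and length $(n-9)/2$, followed by a round of type $-$ and length $1$. In both cases there are $n$ vertices and $n-2$ angles.

The *azimuth* of a point $x$ off the axis is $\arg(x_2+\mathrm ix_3)$.

**Lemma V.1.** For every $n\ge10$, we can choose $\eta>0$ and the seeds so that:

1. Every tangent extension is made on an admissible pair.
2. The tips have azimuth within $\pi/10$ of $0$, and the seeds of type $\pm$ have azimuth within $\pi/10$ of $\pm\pi/4$.
3. The $n$ points are in convex position and in general position.

*Proof.* We first build a model on a sphere, and then perturb it.

*The model.* Let $\eta=0$. Then $\sigma(c)=2c$, so every off-axis point with first coordinate $1$ can be a seed. Put
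$$\gamma_\pm(\tau)=(1,\ 1+\sin\tau,\ \pm\cos\tau),$$
and let the successive seeds of type $\pm$ be $\gamma_\pm(0),\gamma_\pm(\varepsilon),\gamma_\pm(2\varepsilon),\dots$

The first two seeds are admissible, and their child is $e=(\frac32,\frac32,0)$. Since $e\vee\gamma_\pm(0)=e$, all tips are defined by (3) for small $\varepsilon$, and they tend to $e$ as $\varepsilon\to0$. Moreover,
$$\|\gamma_\pm(\tau)\|^2=3+2\sin\tau,\qquad \gamma_\pm(\tau)^*\cdot e=\frac{3(2+\sin\tau)}{2(3+2\sin\tau)}.$$
The last function has negative derivative at $0$, and the projections of $\gamma_\pm(0)$ onto $e^\perp$ are $(0,0,\pm1)$. Hence we can fix a small $\varepsilon>0$ such that statement 2 holds strictly and every tip $x$ has the following properties.

- (i) We have $x_1>1$, and $\|x\|$ exceeds the norms of all seeds and anchors.
- (ii) The functions $\tau\mapsto\gamma_\pm(\tau)^*\cdot x$ are strictly decreasing on $[0,n\varepsilon]$.
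- (iii) The projections onto $x^\perp$ of two seeds of opposite types have negative inner product.

We claim that, at every stage, the latest seed $y$ of either type satisfies
$$y^*\cdot x<1\quad\text{for every tip $x$ built so far that is not a child of $y$.}\tag{4}$$
For a child of $y$, the left side equals $1$. The claim is vacuous at the start, and by (ii) it survives the addition of a seed.

Now consider a new tip $x\vee s$. Here $s$ is the latest seed of its type, and $x$ is not a child of $s$. By (4) and (i), $s\cdot x<\|s\|^2<\|x\|^2$, so the pair is admissible. By (3), $(x\vee s)-x$ is then a positive multiple of the projection of $s$ onto $x^\perp$. For the latest seed $y$ of the other type, (iii) gives
$$y^*\cdot(x\vee s)<y^*\cdot x\le1.$$
This proves (4) and statement 1.

The tips have strictly increasing norms, so all $n$ points are distinct. The anchors and seeds lie on the sphere $\|x\|^2=x_1+2x_2$, which passes through $0$. The tips lie on it too, because $x\vee y$ is on the circle through $0,x,y$. Thus the points are in convex position, and no two points other than $b$ are linearly dependent.

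Finally, let $y$ be the seed used to close a round. Before the closing step it has exactly one child. Every existing point $v$ other than $y$ and this child satisfies $y^*\cdot v<1$. For tips this is (4). Earlier seeds of the same type have smaller norm. For the anchors and the seeds of the other type, $y^*\cdot v$ is close to $0$ or $\frac13$.

*The perturbation.* Take $\eta>0$ small, and allow the center $c\in B$ of each seed to vary in a small disc near its value in the model. Recompute the tips by (3). Statements 1 and 2, convex position, and the strict inequalities and linear independences above all persist. So does the condition $g(x^*)\neq0$ for every tip, because $g(x^*)=(1-x_1)/\|x\|^2<0$ in the model.

The first five points are now in general position. Indeed, the three off-axis points have different azimuths modulo $\pi$, so no two of them are coplanar with $a,b$. They lie on a circle whose plane meets the axis only at $0$, so this plane contains neither anchor.

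Choose the remaining centers one at a time within their discs, using Lemma IV.3 with $x$ the latest tip. For the last seed of a round, use the full statement with the closing seed $y$. Otherwise omit $z$. Conditions 1 and 3 of that lemma were checked above. Condition 2 holds because $x$ has strictly the largest norm so far, and $H_y$ contains only $y$ and its child. General position is therefore preserved at every step. ∎

### B. Frameworks with $n+1$ and $n$ Constraints

Fix the points of Lemma V.1, and let $T$ be the last tip.

**Lemma V.2.** Suppose that a configuration in $\mathbb{R}^3$ has the same $n-2$ angles, and that $a'=a$, $b'=b$. Then $\|x'\|\le\|x\|$ for every vertex $x$. If $\|T'\|=\|T\|$, an isometry fixing the axis pointwise takes $x'$ to $x$ for every vertex.

*Proof.* The inequalities follow by induction from Lemmas IV.1 and IV.2.

Suppose that equality holds at $T$. Every vertex other than $a,b,T$ has a child, so Lemma IV.2 passes equality backward to all vertices. For each tangent extension $z=\alpha x+\beta y$, the inner products among $x,y,z$ are therefore preserved, and
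$$z'=\alpha x'+\beta y'.\tag{5}$$
By Lemma IV.1 and (5), every vertex keeps its first coordinate, and hence its distance from the axis. It follows that the azimuth difference between any two vertices of a tangent extension is preserved up to sign.

Apply a rotation or reflection fixing the axis pointwise so that the first two seeds are in their original positions. By (5), so is the first tip.

Suppose that all vertices built before some round are in their original positions. Let $y$ be the seed that closes the round. Let $x^0$ be the latest tip at its start, and let $x^1,\dots,x^j$ be the tips added before its closing step. Measure the azimuth $\varphi_k$ of $x^k$ from $y$, in the direction of the seeds of the round. Each $x^k$ with $k\ge1$ is a positive combination of $x^{k-1}$ and such a seed. Statement 2 of Lemma V.1 therefore gives
$$0<\varphi_0<\varphi_1<\dots<\varphi_j<\pi.$$
In the other configuration, the azimuth of $x^j$ is
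$$\varphi'=\varphi_0+\sum_{k=1}^j\pm(\varphi_k-\varphi_{k-1})$$
for some signs. The closing extension gives $\cos\varphi'=\cos\varphi_j$. Any minus sign would give $|\varphi'|<\varphi_j<\pi$, which is impossible. So all the tips $x^k$ are in their original positions. By (5), so are the seeds of the round and its closing tip. Induction on the rounds completes the proof. ∎

**Theorem V.1.** For every $n\ge10$, there is a globally weakly rigid framework in $\mathbb{R}^3$ with three distances and $n-2$ angles whose $n$ points are in convex position and in general position.

*Proof.* Add the edges $ab$, $aT$ and $bT$ to the construction. After a congruence, a strongly equivalent configuration has $a'=a$ and $b'=b$. The identity
$$(1+\eta)(\|x\|^2+\eta)=\eta\|x-a\|^2+\|x-b\|^2$$
gives $\|T'\|=\|T\|$, and Lemma V.2 applies. ∎

Replacing the three edges by two angles of the triangle $abT$ determines the same points up to similarity with $n$ angles. This is within one of the bound in Corollary III.1.

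**Theorem V.2.** For every $n\ge12$, there is a globally weakly rigid framework on $n$ points of $\mathbb{R}^3$ with two distances and $n-2$ angles, in which $n-2$ of the points are in convex position and in general position. It is minimally weakly rigid.

*Proof.* Take the construction on $n-2$ points. All seeds and tips have positive first and second coordinates. Hence $b\cdot T<0$, and the pair $b,T$ is admissible. Add $z=b\vee T$ by a tangent extension. Then $z_1=-\eta$ and $z_2>0$, so the ray from $0$ through $-z$ meets $B$ at a point $c$ off the axis. Add the seed $s=\sigma(c)$, which is a negative multiple of $z$. The signs of their coordinates show that $z$ and $s$ differ from all earlier points. Finally, add the edges $ab$ and $zs$.

Consider a strongly equivalent configuration, normalized so that $a'=a$ and $b'=b$. By Lemmas V.2, IV.1 and IV.2,
$$\|z\|+\|s\|=\|z'-s'\|\le\|z'\|+\|s'\|\le\|z\|+\|s\|.$$
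Thus $\|z'\|=\|z\|$, and Lemma IV.2 gives $\|T'\|=\|T\|$. By Lemma V.2, we may assume that the first $n-2$ points are in their original positions. The linear relation (5), applied to $z=b\vee T$, gives $z'=z$. Equality in the display then gives $s'=s$. Minimality follows from Theorem III.1. ∎

## VI. CONCLUSIONS

We have determined how far the count $3n-6$ in the three-dimensional theory of [1] can be lowered by leaving generic configurations. First, weak rigidity of $n\ge3$ distinct points requires $n$ constraints in every dimension $d\ge2$. Second, for $n\ge10$, some convex formations in $\mathbb{R}^3$ with no four agents coplanar are globally determined by $n+1$ constraints. Finally, for $n\ge12$, exactly $n$ constraints can suffice when two agents are exempted from these conditions.

These frameworks have fewer than $3n-6$ constraints, so they are not infinitesimally weakly rigid, and their uniqueness relies on the exact values of the constraints. It remains open whether, for $n\ge 10$, a weakly rigid framework in $\mathbb{R}^3$ with no four points coplanar can have exactly $n$ constraints.
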